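# Subquadratic Real-Time Filtering of Arbitrary Finite-State Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal filter of an $n$-state hidden Markov model (HMM) takes order $n^2$ operations per observation. We reduce this cost by a power of $n$ for every transition matrix, without any mixing assumption and without delaying the estimate. The filters are randomized and use precomputed tables. Their $\ell_1$ error is averaged over observations generated by the model. Up to logarithmic factors, error $\delta$ over a horizon $T$ costs $n/\delta^2+n\sqrt T/\delta$ arithmetic operations per step. For time-varying chains this bound, capped at $n^2$, is optimal in a query model. For time-invariant chains, fast matrix multiplication removes the horizon: any fixed error is maintained at all times with $O(n^{1.354}\log^2(2t))$ operations at step $t$. For a nearly completely decomposable chain with coupling $\epsilon$, error $\epsilon$ costs $n^{5/3+o(1)}$ plus the cost of the decoupled blocks, again up to logarithmic factors.

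**Index Terms**—Computational complexity, hidden Markov models, Monte Carlo methods, nearly completely decomposable chains, optimal filtering.

## I. INTRODUCTION

Estimating the state of a large Markov chain from noisy outputs requires one multiplication by the $n\times n$ transition matrix per observation. The traditional way to avoid this cost is to exploit structure. A chain is *nearly completely decomposable* if its states fall into groups, called superstates, that are left with probability at most $\epsilon$ per step. Dey [1] derived reduced-complexity filters for such chains when the output law depends only on the superstate. Dey and Mareels [2] allowed general positive output matrices and obtained $O(\epsilon)$ approximations, under stability assumptions and for sufficiently small $\epsilon$. They also drew attention to the underlying question of how the accuracy of a filter trades against its computation.

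The main obstacle is the accumulation of error. Standard time-uniform guarantees for approximate filters [3], [4] rely on the filter forgetting its past. When $\epsilon$ is small and the superstates look alike, it forgets arbitrarily slowly. Without forgetting, the natural bound for a particle filter [5] calls for order $nT$ samples per step over a horizon $T$.

For related problems with arbitrary matrices, known online methods save only subpolynomial factors [6], [7]. Jin [8] recently obtained a polynomial saving for the Boolean analog of filtering, but his algorithm needs the input sequence in advance. For adversarial observations, an online polynomial saving would refute a standard conjecture [9] (see Remark 3). To our knowledge, no earlier filter for general HMMs combines a polynomial saving, zero delay and a time-uniform error bound.

We show that all three can be had when the observations come from the model and the error is measured in the mean. Our results are

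1) a filter for every HMM whose cost per step grows only as the square root of the horizon (Theorem 1);
2) a filter for every HMM with a time-invariant transition matrix that keeps any fixed accuracy forever, at cost $O(n^{1.354}\log^2(2t))$ at step $t$ (Theorem 2);
3) a filter with mean error at most $\epsilon$ for every nearly completely decomposable chain, without stability assumptions (Theorem 3);
4) a query lower bound matching Theorem 1 for time-varying chains (Theorem 4).

The key step is Lemma 4.3. With about $nd$ operations per step, it advances the filter through $d$ observations while incurring the error that ordinary sampling incurs in a single step.

Several ingredients have precedents. These are lookahead in sequential Monte Carlo [10], exact treatment of selected states [11], and the balance heuristic for combining samples [12]. Section V uses Halton's residual correction [13] in the manner of the parareal method [14]. Batching time steps into one matrix product appears in [15] and [8], and our scheduling of work follows [16].

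Section II fixes the model, and Section III sets up the error analysis. Sections IV and V construct the filters. Section VI gives lower bounds, and Section VII concludes.

## II. SIGNAL MODEL

Let $X_t$ be a Markov chain on $\{1,\dots,n\}$, $n\ge2$, with initial law $\pi_0$ and row-stochastic transition matrix $P$. Given the chain, the outputs $Y_1,Y_2,\dots$ are independent, and $\Pr(Y_t=y\mid X_t=i)=C_t(y,i)$. The output sets are finite but may be of any size. At time $t$ the filter receives
$$D_t=\operatorname{diag}\big(C_t(Y_t,1),\dots,C_t(Y_t,n)\big).$$
It must return a probability vector $\hat\pi_t$ before it receives $D_{t+1}$. We make one statistical assumption.

*Assumption 2.1:* The outputs are generated by the model.

Let $\pi_t$ be the conditional law of $X_t$ given $Y_1,\dots,Y_t$, and let $\|\cdot\|$ be the $\ell_1$ norm. We write $\operatorname{err}_t$ for the mean of $\|\hat\pi_t-\pi_t\|$ over the outputs and the filter's random choices. It also bounds the error of the aggregate estimate over any partition into superstates.

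Cost is the number of real arithmetic operations, comparisons, table lookups and uniform random draws. All cost bounds hold for every output sequence. The notation $\tilde O$ hides powers of $\log(nt/\delta)$, where $\delta$ is the target error.

Measures are row vectors, functions are column vectors, and $\mathbf 1$ is the column of ones. Inequalities and absolute values are entrywise. The symbol $\mathbb E$ averages over the filter's random choices *with the outputs fixed*. The symbol $\int$ sums over the values of all outputs whose matrices $D_t$ enter an expression. Thus
$$\int D_t=I. \tag{1}$$

## III. STATE ESTIMATION BY SAMPLING

The unnormalized filter is $x_t=\pi_0PD_1\cdots PD_t$. Its norm is the probability of the observed outputs, and $\pi_t=x_t/\|x_t\|$. Our filters compute a vector $z\ge0$ and return $z/\|z\|$, or any probability vector if $z=0$. Then $\|\hat\pi_t-\pi_t\|\le2\|z-x_t\|/\|x_t\|$, so
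$$\operatorname{err}_t\le2\int\mathbb E\|z-x_t\|. \tag{2}$$

For an interval of times, let $G$ be the ordered product of its matrices $PD_t$. By (1), $\int\|vG\|\le\|v\|$ for every fixed $v$. Earlier errors are therefore not amplified in the sense of (2).

A *sampler of excess* $\eta$ for the interval is a randomized map $\mathcal M$ on nonnegative vectors that uses only the outputs of the interval and satisfies
$$\mathbb E\mathcal M(z)=zG,\qquad \operatorname{Cov}\big(\mathcal M(z)(a),\mathcal M(z)(b)\big)\le(zG)(a)\,(z\Phi)(b) \tag{3}$$
for all states $a,b$. Here $\Phi\ge0$ is a matrix that depends on those outputs but not on $z$, and $\int\Phi\mathbf 1\le\eta\mathbf 1$. Every call uses fresh randomness.

*Lemma 3.1:* Let $z_i=\mathcal M_i(z_{i-1})$, where $z_0\geq0$ is fixed and the $\mathcal M_i$ are samplers for consecutive intervals. Put $\bar z_j=z_0G_1\cdots G_j$ and $u_j=z_0(G_1+\Phi_1)\cdots(G_j+\Phi_j)$. Then
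$$\mathbb Ez_j=\bar z_j,\qquad\mathbb E[z_j(a)z_j(b)]\le\bar z_j(a)u_j(b). \tag{4}$$
If the excesses sum to $\eta\le1$, then $\int\mathbb E\|z_j-\bar z_j\|\le\sqrt{2\eta}\,\|z_0\|$.

*Proof:* By (3), the conditional mean of $z_j(a)z_j(b)$ given $z_{j-1}$ is at most $(z_{j-1}G_j)(a)\,(z_{j-1}(G_j+\Phi_j))(b)$. All coefficients are nonnegative, so (4) follows by induction. Hence $\operatorname{Var}z_j(a)\le\bar z_j(a)(u_j-\bar z_j)(a)$. Moreover,
$$\int\|\bar z_j\|=\|z_0\|,\qquad\int\|u_j-\bar z_j\|\le(e^\eta-1)\|z_0\|.$$
Apply the Cauchy–Schwarz inequality over states and outputs. ∎

The *plain sampler* for one step draws $K$ states from $zP/\|z\|$, gives each the weight $\|z\|/K$, and multiplies by $D_t$. It satisfies (3) with $\Phi=\mathbf 1\mathbf 1^{\mathsf T}D_t/K$, so its excess is $n/K$. Over $T$ steps, Lemma 3.1 then asks for $K$ of order $nT/\delta^2$.

## IV. REDUCED-COMPLEXITY FILTERS OVER A FINITE HORIZON

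Sampling noise is usually averaged away at the next transition that spreads over many states. This can fail in two ways: the observations may single out a few states, or the next such transition may be long in coming. We will compute the singled-out states exactly and oversample the transitions that begin long waits.

We first sort transitions by how widely they spread. Put $\lambda=1+\lfloor\log_2n\rfloor$.

*Lemma 4.1:* The matrix $P$ is a sum of $\lambda$ nonnegative *layers* $Q_s$, indexed by the powers of two $s\le n$. Each row of $Q_s$ has fewer than $2s$ nonzero entries, and $Q_s(i,k)\le(Q_s\mathbf 1)(i)/s$.

*Proof:* Let $p_r$ be the $r$th largest entry of row $i$, with $p_r=0$ for $r>n$. Set
$$Q_s(i,k)=\min\{P(i,k),p_s\}-\min\{P(i,k),p_{2s}\}.$$
The sum over $s$ telescopes to $P(i,k)$. Fewer than $2s$ entries of the row of $P$ exceed $p_{2s}$. At least $s$ entries of the row of $Q_s$ equal its maximum $p_s-p_{2s}$. ∎

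Next we need a cheap way to look ahead that is unlikely to underestimate. Fix positive integers $p$ and $K$. Call a random vector $\hat f\ge0$ an *upper estimate* of $f\ge0$ if $\mathbb E(f(k)/\hat f(k))^p\le1$ for every $k$, where $0/0=0$. By convexity of $r\mapsto r^{-p}$, a nonnegative linear combination of upper estimates is an upper estimate of the same combination. No independence is needed for this.

*Lemma 4.2:* Let $H\ge0$ be a matrix and $\varphi>0$ a vector. After $O(n^2)$ precomputation there is a randomized map $\mathcal U_{H,\varphi}$, of cost $O(n+pK\log n)$, that turns an upper estimate of $f$ into an upper estimate of $Hf$. For fixed $g\ge0$,
$$\mathbb E\,\mathcal U_{H,\varphi}(g)=Hg+\frac{\kappa}{K}\varphi,\qquad\kappa=\sum_i\frac{(Hg)(i)}{\varphi(i)}. \tag{5}$$

*Proof:* If $\kappa=0$, return zero. Otherwise draw $m=pK$ indices from the law $q(i)=(Hg)(i)/(\kappa\varphi(i))$. To do so, choose $k$ with probability proportional to $g(k)\sum_iH(i,k)/\varphi(i)$, and then choose $i$ from column $k$ of $\operatorname{diag}(\varphi)^{-1}H$.

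If $i$ is drawn $B$ times, return $\kappa\varphi(i)(B+p)/m$ in coordinate $i$. This gives (5). Writing $q=q(i)$, we also have
$$\mathbb E\Big(\frac{mq}{B+p}\Big)^p\le\mathbb E\prod_{r=1}^p\frac{(m+r)q}{B+r}=\sum_{b=0}^m\binom{m+p}{b+p}q^{b+p}(1-q)^{m-b}\le1.$$
So the output is an upper estimate of $Hg$. For a random input $\hat f$, condition on $\hat f$ and use that $H\hat f$ is an upper estimate of $Hf$. ∎

*Lemma 4.3:* Let $\ell\le d\le n$ be powers of two. After $\tilde O(dn^2)$ precomputation depending only on $P$ and $d$, every interval of length $\ell$ has a sampler of excess $1/d$ and cost $\tilde O(\ell nd)$.

*Proof:* Number the times $1,\dots,\ell$, where $\ell=2^J$. Put $K=20\lambda nd$, $p=\lceil\log_2(nK)\rceil$, and
$$F_t=D_tPD_{t+1}\cdots PD_\ell,\qquad\beta_t=\tfrac1n\mathbf 1^{\mathsf T}F_t\mathbf 1.$$

The next objects are defined for each layer $Q=Q_s$, and we suppress the index $s$. Let
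$$H=P-Q,\qquad\rho=Q\mathbf 1=\mathbf 1-H\mathbf 1,\qquad R_{t,t'}=D_tHD_{t+1}\cdots HD_{t'}.$$
Let $\deg(k)$ count the nonzero entries in column $k$ of $Q$, so that $\sum_k\deg(k)\le2ns$. With $c_j(t)=2^j\lceil t/2^j\rceil$, define
$$\psi_{t,j}=H^{c_j(t)-t}\mathbf 1+\tfrac1d\mathbf 1\qquad(0\le j\le J),$$
$$h_{t,j}=\sum_{c_j(t)<t'\le c_{j+1}(t)}\beta_{t'}R_{t,t'-1}\rho\qquad(0\le j<J).$$
Apart from the term $1/d$, the entry $\psi_{t,j}(k)$ is the probability of avoiding the layer until time $c_j(t)$, starting from $k$. The vector $h_{t,j}$ measures the influence of each state through the next use of the layer.

*The sampler.* It has three steps.

Step 1) In a backward pass, described below, compute upper estimates $\hat h_{t,j}$ of $h_{t,j}$. They use only $D_t,\dots,D_\ell$, and
$$\int h_{t,j}\le\psi_{t,j},\qquad\int\mathbb E\hat h_{t,j}\le e^2\psi_{t,j}. \tag{6}$$

Step 2) For each layer let $S_t=\bigcup_{j<J}S_{t,j}$, where
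$$S_{t,j}=\Big\{k:\ \frac{\hat h_{t,j}(k)}{\psi_{t,j}(k)}>\frac1K\sum_{i}\deg(i)\frac{\hat h_{t,j}(i)}{\psi_{t,j}(i)}\Big\}.$$
By Markov's inequality, $\sum_{k\in S_{t,j}}\deg(k)\le K$.

Step 3) Start from the input $z_0$. For $t=1,\dots,\ell$ and each layer, estimate $v=z_{t-1}Q$ as follows. Put $m_j=z_{t-1}Q\psi_{t,j}$. If these numbers vanish, set $\hat v=0$. Otherwise draw, for each $j\le J$, $K$ independent states from the law $v(k)\psi_{t,j}(k)/m_j$, and put
$$w(k)=\Big(K\sum_j\psi_{t,j}(k)/m_j\Big)^{-1}.$$
For $k\notin S_t$, let $\hat v(k)$ be $w(k)$ times the number of draws of $k$. For $k\in S_t$, compute $\hat v(k)=v(k)$ exactly. Let $\hat v_t$ be the sum of these estimates over the layers, and set $z_t=\hat v_tD_t$. Return $z_\ell$.

*The backward pass.* Set $\hat f_\ell=D_\ell\mathbf 1$ and $\hat f_t=D_t\,\mathcal U_{P,\mathbf 1}(\hat f_{t+1})$. Then $\hat\beta_t=\mathbf 1^{\mathsf T}\hat f_t/n$ is an upper estimate of $\beta_t$. By (1) and (5), $\int\mathbb E\hat\beta_t\le(1+n/K)^\ell\le e$.

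If $c_j(t)$ is an even multiple of $2^j$, then $h_{t,j}=0$, and we take $\hat h_{t,j}=0$. For an odd multiple $c$ of $2^j$, consider the recursion
$$g_{c+2^j}=0,\qquad g_t=D_t\big(Hg_{t+1}+1_{t\ge c}\,\beta_{t+1}\rho\big)\quad(c-2^j<t<c+2^j).$$
It gives $g_t=h_{t,j}$ whenever $c_j(t)=c$. The vectors $\varphi_t=H^{\max(c-t,0)}\mathbf 1+\mathbf 1/d$ satisfy
$$H\varphi_{t+1}+1_{t\ge c}\,\rho\le\varphi_t.$$
Since $\int\beta_{t+1}=1$, induction gives $\int g_t\le\varphi_t$.

Now run the same recursion with $\hat\beta$ in place of $\beta$ and $\mathcal U_{H,\varphi_t}$ in place of $H$. This produces upper estimates $\hat g_t$. If $\int\mathbb E\hat g_{t+1}\le\alpha\varphi_{t+1}$ with $\alpha\ge e$, then (5) gives $\int\mathbb E\hat g_t\le\alpha(1+n/K)\varphi_t$. There are at most $\ell$ steps, so (6) follows.

*Cost.* All vectors $\psi$ and $\varphi$ for a layer have the form $H^r\mathbf 1+\mathbf 1/d$ with $0\le r<d$. For each of them, tabulate the nonzero entries and running sums of the rows of $Q\operatorname{diag}(\psi)$ and of the columns of $\operatorname{diag}(\psi)^{-1}H$. Do the same for the rows and columns of $P$ and $Q$. This takes $\tilde O(dn^2)$ operations.

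A draw in Step 3 picks $i$ with probability proportional to $z_{t-1}(i)(Q\psi_{t,j})(i)$ and then picks $k$ from the table. Each triple $(t,s,j)$ therefore costs $\tilde O(K)$, including its exact columns.

*Covariance.* Condition on the backward pass. The mean number of draws of $k$ is $v(k)/w(k)$, so $\hat v$ is unbiased. Distinct coordinates of $\hat v$ have nonpositive covariance. The variance of $\hat v(k)$ is at most $w(k)v(k)$, and it is zero on $S_t$. The layers are sampled independently. Hence, for vectors $f,g\ge0$,
$$\operatorname{Cov}(\hat v_tf,\hat v_tg\mid z_{t-1})\le(z_{t-1}Pf)\,\max_s\max_{k\notin S_t}w(k)g(k). \tag{7}$$
For every $j$ we also have
$$w(k)\le\frac{z_{t-1}Q\psi_{t,j}}{K\psi_{t,j}(k)}. \tag{8}$$

Taking $j=0$ gives $w(k)\le\|z_{t-1}\|/K$. Each step thus obeys the covariance bound of the plain sampler. With $U=P+\mathbf 1\mathbf 1^{\mathsf T}/K$, the proof of (4) yields
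$$\mathbb E[z_t(a)z_t(b)]\le(z_0PD_1\cdots PD_t)(a)\,(z_0UD_1\cdots UD_t)(b). \tag{9}$$

We now improve on this bound. Splitting paths at their first use of $Q$ after time $t$ gives
$$F_t=R_{t,\ell}+\sum_{t<t'\le\ell}R_{t,t'-1}QF_{t'}.$$
Write $\mathbf 1^{\mathsf T}F_{t'}=n\beta_{t'}\gamma_{t'}$, where $\gamma_{t'}$ is a probability vector. Lemma 4.1 gives $QF_{t'}\le(n/s)\beta_{t'}\rho\gamma_{t'}$.

The intervals $(c_j(t),c_{j+1}(t)]$, $j<J$, partition $(t,\ell]$. Let $\Gamma_{t,j}$ be the sum of the $\gamma_{t'}$ over the $j$th interval, so that $\|\Gamma_{t,j}\|\le2^j$. Then
$$F_t(k,b)\le R_{t,\ell}(k,b)+\frac ns\sum_{j<J}h_{t,j}(k)\Gamma_{t,j}(b). \tag{10}$$

Define
$$\nu_t=\sum_k\frac{R_{t,\ell}(k,\cdot)}{\psi_{t,J}(k)},\qquad\theta_{t,j}=\max_{k\notin S_{t,j}}\frac{h_{t,j}(k)}{\psi_{t,j}(k)},$$
where an empty maximum is zero. Apply (8) with index $J$ to the first term of (10), and with index $j$ to the $j$th summand. For $k\notin S_t$ this gives $w(k)F_t(k,b)\le(z_{t-1}V_{t,s})(b)$, where
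$$V_{t,s}=\frac1KQ\Big(\psi_{t,J}\nu_t+\frac ns\sum_{j<J}\theta_{t,j}\psi_{t,j}\Gamma_{t,j}\Big).$$
Put $V_t=\sum_sV_{t,s}$.

The error $z_\ell-z_0G=\sum_t(\hat v_t-z_{t-1}P)F_t$ is a sum of martingale differences. By (7) and then (9),
$$\begin{aligned}\operatorname{Cov}(z_\ell(a),z_\ell(b))&\le\sum_t\mathbb E\big[(z_{t-1}PF_t)(a)\,(z_{t-1}V_t)(b)\big]\\&\le(z_0G)(a)\sum_t(z_0UD_1\cdots UD_{t-1}V_t)(b).\end{aligned}$$
The conditional mean $z_0G$ does not depend on the backward pass. Averaging over that pass therefore proves (3) with
$$\Phi=\sum_tUD_1\cdots UD_{t-1}\,\mathbb EV_t.$$

*Excess.* By Markov's inequality, $h_{t,j}\le2\hat h_{t,j}$ in every coordinate, except with probability at most $n2^{-p}\le1/K$. In all cases $\theta_{t,j}\le\sum_kh_{t,j}(k)/\psi_{t,j}(k)$. The definition of $S_{t,j}$ and (6) then give
$$\int\mathbb E\theta_{t,j}\le\frac{2e^2}K\sum_k\deg(k)+\frac nK\le\frac{31ns}K.$$
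Also $\int\|\nu_t\|\le n$, because $\int R_{t,\ell}\mathbf 1=H^{\ell-t}\mathbf 1\le\psi_{t,J}$. The factor $s$ cancels, and we obtain
$$\int\mathbb EV_{t,s}\mathbf 1\le\frac nKQ\psi_{t,J}+\frac{31n^2}{K^2}\sum_{j<J}2^jQ\psi_{t,j}. \tag{11}$$

It remains to use the fact that long waits cannot begin often. Since $Q\le U-H$, telescoping gives $\sum_{t\le c}U^{t-1}QH^{c-t}\le U^c$. Moreover, $U^t\mathbf 1\le e\mathbf 1$ for $t\le\ell\le d$. So for each of the $\ell/2^j$ values $c$ of $c_j$,
$$\sum_{t:\,c_j(t)=c}U^{t-1}Q\psi_{t,j}\le2e\,\mathbf 1. \tag{12}$$

The matrix $V_t$ involves only $D_t,\dots,D_\ell$. Hence $\int\Phi\mathbf 1=\sum_tU^{t-1}\int\mathbb EV_t\mathbf 1$. Combining (11) and (12) and summing over the $\lambda$ layers gives
$$\int\Phi\mathbf 1\le2e\lambda\Big(\frac nK+\frac{31\lambda\ell n^2}{K^2}\Big)\mathbf 1\le\frac1d\mathbf 1.\qquad∎$$

*Remark 1:* The proof also applies to known time-varying matrices $P_t$. Decompose each into layers and replace powers of $H$ and $U$ by ordered products. If each interval starts just after a multiple of its length, the tables take $\tilde O(n^2)$ operations per time index. They are built before any output is seen.

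The sampler reads its whole interval before it returns anything. The next lemma shows that this causes no delay. Let $L=2^I$. A *checkpoint* is a nonnegative approximation $z^{(I)}_t$ of $x_t$ at a multiple $t$ of $L$ that uses only the outputs up to time $t$. We take $z^{(I)}_0=\pi_0$.

*Lemma 4.4:* Let $0<\delta\le1$, and let $d$ be the least power of two with
$$d\ge192I/\delta^2+14\sqrt L/\delta. \tag{13}$$
Suppose that $d\le n$. Suppose also that each checkpoint is available by the end of step $t+L-1$ and satisfies $\int\mathbb E\|z_t^{(I)}-x_t\|\le\delta/8$. Then $\tilde O(nd)$ further operations per step give $\operatorname{err}_t\le\delta$ for all $t$, without delay.

*Proof:* For $j<I$, put $z_0^{(j)}=\pi_0$. For a positive multiple $t$ of $2^j$, let $t'$ be the largest multiple of $2^{j+1}$ not exceeding $\max(t-2^{j+1},0)$. Then $t-t'\le3\cdot2^j$.

Compute $z^{(j)}_t$ from $z^{(j+1)}_{t'}$ by applying Lemma 4.3 to consecutive intervals of length $\min(2^j,d)$. Spread the work evenly over steps $t,\dots,t+2^j-1$. The input is ready by the end of step $t'+2^{j+1}-1<t$, or else it is $\pi_0$. Each level costs $\tilde O(nd)$ per step, and $z^{(0)}_t$ is ready at step $t$. Return its normalization.

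This vector is obtained from a checkpoint at most $3L$ steps old, through at most $3(I+L/d)$ samplers. By (13), their total excess is at most $\delta^2/32$. Lemma 3.1 gives
$$\int\mathbb E\|z_t^{(0)}-x_t\|\le\frac\delta8+\frac\delta4\Big(1+\frac\delta8\Big)<\frac\delta2. \tag{14}$$
Now use (2). ∎

We can now state the first main result.

**Theorem 1:** Suppose Assumption 2.1 holds, and let $T\geq1$ and $0<\delta\le1$. Every $n$-state HMM has a zero-delay filter with $\operatorname{err}_t\le\delta$ for all $t\le T$, whose cost per step is
$$W=\tilde O\Big(\min\Big\{n^2,\ \frac n{\delta^2}+\frac{n\sqrt T}\delta\Big\}\Big).$$
The precomputation costs $\tilde O(nW)$. The same cost per step holds for time-varying transition matrices, with precomputation $\tilde O(Tn^2)$.

*Proof:* Take a power of two $L$ with $T\le L<2T$. Up to time $T$, Lemma 4.4 uses only the checkpoint $\pi_0$. If (13) gives $d>n$, run the exact filter instead. For time-varying matrices use Remark 1. ∎

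## V. REDUCED-COMPLEXITY FILTERS FOR ALL TIME

To run forever we need checkpoints whose errors are summable. We obtain them by using the samplers to correct residuals.

Extend a sampler to signed vectors by $\mathcal M(v)=\mathcal M(v^+)-\mathcal M(v^-)$, with independent calls. By (3),
$$\operatorname{Var}(\mathcal M(v)f)\le(|v|Gf)(|v|\Phi f)\qquad(f\ge0). \tag{15}$$
For a random vector $v$, let $\langle v\rangle$ be the vector with entries $(\mathbb Ev(a)^2)^{1/2}$.

*Lemma 5.1:* Let $\mathcal M_1,\dots,\mathcal M_B$ be samplers for consecutive intervals, and let $r\ge1$. Suppose that randomized maps $\mathcal F_i$ and matrices $\Psi_i\ge0$ satisfy
$$\langle\mathcal F_i(v)-vG_i\rangle\le2^{-r-2}|v|\Psi_i$$
for every fixed $v$. Given a signed vector $z_0$, start from $z_1=\dots=z_B=0$ and perform $r$ rounds of the following steps.

Step 1) Compute $\mathcal F_i(z_{i-1})$ for all $i$.

Step 2) Put $q_0=0$ and $q_i=\mathcal M_i(q_{i-1})+\mathcal F_i(z_{i-1})-z_i$ for $i=1,\dots,B$. Then replace each $z_i$ by $z_i+q_i$.

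At the end, for every $j$,
$$\langle z_j-z_0G_1\cdots G_j\rangle\le2^{-r}u_j,\qquad u_j=|z_0|\prod_{i\le j}(G_i+36\Phi_i+\Psi_i).$$

*Proof:* Let $\Delta_i=z_i-z_0G_1\cdots G_i$ be the error before a round, and let $\Delta_i'=\Delta_i+q_i$ be the error after it. Suppose that $\langle\Delta_i\rangle\le\alpha u_i$ for all $i$, where $2^{1-r}\le\alpha\le1$. This holds initially with $\alpha=1$, and it implies $\langle z_i\rangle\le2u_i$.

We prove $\langle\Delta_j'\rangle\le\alpha u_j/2$ by induction on $j$, starting from $\Delta'_0=0$. The induction hypothesis gives $\langle q_i\rangle\le\frac32\alpha u_i$ for $i<j$. Put
$$\xi_i=\mathcal M_i(q_{i-1})-q_{i-1}G_i,\qquad\zeta_i=\mathcal F_i(z_{i-1})-z_{i-1}G_i.$$
Then $\Delta_i'=\Delta_{i-1}'G_i+\xi_i+\zeta_i$. Fix a state $a$, and let $f_i$ be column $a$ of $G_{i+1}\cdots G_j$. We get $\Delta_j'(a)=\sum_{i\le j}(\xi_i+\zeta_i)f_i$. Expanding the product that defines $u_j$ shows that
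$$u_{i-1}G_if_i\le u_j(a),\qquad\sum_{i\le j}u_{i-1}(36\Phi_i+\Psi_i)f_i\le u_j(a).$$

The terms $\xi_if_i$ are martingale differences. By (15) and the inequalities of Cauchy–Schwarz and Minkowski,
$$\mathbb E\Big(\sum_i\xi_if_i\Big)^2\le\frac94\alpha^2\sum_i(u_{i-1}G_if_i)(u_{i-1}\Phi_if_i)\le\frac{\alpha^2u_j(a)^2}{16}.$$
By Minkowski's inequality, the root mean square of $\sum_i\zeta_if_i$ is at most
$$2^{-r-1}\sum_iu_{i-1}\Psi_if_i\le\alpha u_j(a)/4.$$
Adding the two root-mean-square bounds completes the induction. ∎

All inputs to Step 1 are known when the round begins, so they can be processed together. Let $\mathsf M(n,L)$ be the cost of multiplying an $L\times n$ matrix by an $n\times n$ matrix.

*Lemma 5.2:* Let $d\le n$ and $L\le d^2$ be powers of two, and let $G$ belong to an interval of length $L$. Given $z_0$ and $r\geq1$, one can compute $z$ with
$$\int\mathbb E\|z-z_0G\|\le e^{39}2^{-r}\|z_0\|$$
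in $r^2(Lnd+\mathsf M(n,L))\log^{O(1)}n$ operations.

*Proof:* Divide the interval into $B\le d$ blocks of length $\min(L,d)$. We apply Lemma 5.1 at two levels.

Within block $i$, apply it to single steps. Use plain samplers with $36nd$ draws and exact products in Step 1, so that $\Psi=0$. After $r'=r+2+\log_2B$ rounds, this defines a map $\mathcal F_i$ with
$$\langle\mathcal F_i(v)-vG_i\rangle\le2^{-r'}|v|A_i,\qquad A_i=\prod_{t\text{ in block }i}\Big(P+\frac{\mathbf 1\mathbf 1^{\mathsf T}}{nd}\Big)D_t.$$
Here $\int A_i\mathbf 1\le e\mathbf 1$.

Across the blocks, apply the lemma with these maps, with $\Psi_i=A_i/B$, and with the samplers of Lemma 4.3. Then
$$\int\|u_B\|\le(1+36/d+e/B)^B\|z_0\|\le e^{39}\|z_0\|,$$
which gives the error bound.

In each outer round, run the $B$ inner computations side by side. One inner round then needs the products of $L$ known vectors with $P$, at cost $\mathsf M(n,L)$. There are $rr'$ inner rounds. All other work costs $Lnd\log^{O(1)}n$ per round. ∎

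We use the following result of Uznański [17], which builds on [18]:
$$\mathsf M(n,n^\kappa)\le\begin{cases}n^{2+o(1)},&0\le\kappa\le1/2,\\ n^{1+\kappa+1/(4\kappa)+o(1)},&\kappa\ge1/2.\end{cases} \tag{16}$$

**Theorem 2:** Suppose Assumption 2.1 holds and $P$ is time-invariant. Let $0<\delta\le1$, and let $L\le n$ be a power of two. After $\tilde O(n^3)$ precomputation, there is a zero-delay filter with $\sup_t\operatorname{err}_t\le\delta$ whose cost at step $t$ is
$$\tilde O\Big(\frac n{\delta^2}+\frac{n\sqrt L}\delta+\frac{\mathsf M(n,L)}L\Big). \tag{17}$$
For fixed $\delta$, this can be made $O(n^{1.354}\log^2(2t))$. For $\delta\le n^{-1/4}$, it can be made $\tilde O(n^{1+o(1)}/\delta^2)$.

*Proof:* Choose $d$ by (13), and run the exact filter if $d>n$. Otherwise note that $L\le d^2$.

Compute the checkpoint at time $mL$ from the preceding one by Lemma 5.2, with the least $r$ such that $e^{39}2^{-r}\le\delta/(16m^2)$. Take its positive part, which can only reduce its error. Spread the work over steps $mL,\dots,mL+L-1$.

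The checkpoint errors $\mu_m=\int\mathbb E\|z^{(I)}_{mL}-x_{mL}\|$ satisfy $\mu_0=0$ and
$$\mu_m\le\mu_{m-1}+\frac\delta{16m^2}(1+\mu_{m-1}).$$
Therefore
$$1+\mu_m\le\exp\Big(\frac\delta{16}\sum_{i\ge1}i^{-2}\Big)\le1+\frac\delta8.$$
Lemma 4.4 applies. Since $r=O(\log(2t/\delta))$, the cost is (17).

For fixed $\delta$, take $L$ within a factor two of $n^{1/\sqrt2}$. By (16), the exponent of $n$ is $1+1/\sqrt8<1.354$. For $n^{-1/2}\le\delta\le n^{-1/4}$, take $L$ within a factor two of $n\delta^2$. For smaller $\delta$, the exact filter meets the bound. ∎

*Remark 2:* The saving does not depend on the recent bound (16). The earlier bound $\mathsf M(n,n^{0.8})=O(n^{2.2207})$ of [19] gives the exponent $1.421$ in place of $1.354$. Theorem 1 uses no fast matrix multiplication.

We now return to the setting of [2], where the target error is the coupling parameter, however small that may be.

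**Theorem 3:** Suppose Assumption 2.1 holds and $P$ is time-invariant. Let the superstates have sizes $n_1,\dots,n_N$, and let every state leave its superstate with probability at most $\epsilon\in(0,1]$. After $O(n^2)$ precomputation, there is a zero-delay filter with $\sup_t\operatorname{err}_t\le\epsilon$ whose cost at step $t$ is
$$\Big(\sum_in_i^2+n^{5/3+o(1)}\Big)\log^{O(1)}(nt/\epsilon).$$

*Proof:* Take a power of two $L$ within a factor two of $n^{1/3}$, and put $K=144nL^2$. Apply the diagonal blocks of $P$ exactly, and estimate the remaining part of $zP$ from $K$ draws. That part has mass at most $\epsilon\|z\|$. The resulting one-step sampler has excess $\epsilon n/K$. By Cauchy–Schwarz, it also satisfies
$$\int\mathbb E\|\mathcal M(z)-zPD_t\|\le\epsilon\sqrt{n/K}\,\|z\|.$$
By the triangle inequality and unbiasedness, the error over $3L$ steps is at most $\epsilon\|z\|/4$.

Use this sampler in the schedule of Lemma 4.4. Compute the checkpoints as in Theorem 2, with $\delta=\epsilon$, but by a single application of Lemma 5.1 with this sampler and exact products. This suffices because $(1+36\epsilon n/K)^L\le e$. Then (14) holds with $\delta=\epsilon$. The cost per step is $\tilde O(\sum_in_i^2+K+\mathsf M(n,L)/L)$, and (16) finishes the proof. ∎

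Table I collects the operation counts.

**TABLE I.** Operations per step, omitting logarithmic factors

| Filter | Valid for | Mean error | Operations |
|---|---|---|---|
| Exact | all $t$ | $0$ | $n^2$ |
| Plain sampler | $t\le T$ | $\delta$ | $nT/\delta^2$ |
| Theorem 1 | $t\le T$ | $\delta$ | $n/\delta^2+n\sqrt T/\delta$ |
| Theorem 2 | all $t$ | fixed | $n^{1.354}$ |
| Theorem 2 | all $t$ | $\delta\le n^{-1/4}$ | $n^{1+o(1)}/\delta^2$ |
| Theorem 3 | all $t$ | $\epsilon$ | $\sum_in_i^2+n^{5/3+o(1)}$ |

## VI. LOWER BOUNDS

We now make computation free and count only accesses to the transition matrices. A *query* returns one of the following:

- an entry of $P_t$;
- an item from the list of nonzero entries of a row or column;
- a random draw from a row;
- an item from the tables of Lemma 4.3.

The initial law and the output laws are known to the filter. The filter of Theorem 1 works in this model.

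**Theorem 4:** There is a constant $c>0$ such that the following holds for $n\ge1/c$, $0<\delta\le c$ and $T\ge2$. Suppose that a filter makes at most $Wt$ queries by time $t$ and has $\operatorname{err}_t\le\delta$, for all $t\le T$, on every $n$-state model with binary outputs and time-varying transitions. Then
$$W\ge c\min\Big\{n^2,\ \frac n{\delta^2}+\frac{n\sqrt T}\delta\Big\}.$$
If the filter is required to work only for time-invariant transitions, then $W\ge c\min\{n^2,n/\delta^2\}$.

*Proof:* Let $m\le n/400$ be a positive integer and put $N=\lfloor n/(2m)\rfloor\ge200$. Use the states $(a,i,\sigma)$ with $a\le N$, $i\le m$ and $\sigma=\pm1$, padded with unreachable absorbing states. The initial law is uniform on the states $(a,i,\sigma)$. The superstate $a$ never changes, and the output is $\sigma$.

At odd times, $(i,\sigma)$ is redrawn uniformly. At time $2r$, the chain moves from $(a,i,\sigma)$ to $(a,k,\sigma\zeta_{r,a,i,k})$, where $k$ is uniform. The signs $\zeta$ specify the model, and we choose them independently and uniformly.

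On the reachable states, each layer is $P_t$ or zero, and the vectors $\psi$ do not depend on the signs. List the nonzero entries of rows in order of $k$, and those of columns in order of $i$. Every query then reveals at most one sign.

Consider time $2M$, and put $v=M/m^2$. Let $\chi_r=Y_{2r-1}Y_{2r}$, and let $\bar\zeta_{r,a}$ be the average of $\zeta_{r,a,i,k}$ over $i$ and $k$. The joint probability of the outputs and superstate $a$ is $4^{-M}\Lambda_a/N$, where
$$\Lambda_a=\prod_{r\le M}(1+\chi_r\bar\zeta_{r,a}).$$
Let $\mathbb E_0$ refer to the law under which all signs and outputs are independent and uniform. The true joint law has density $\bar\Lambda=\frac1N\sum_a\Lambda_a$ with respect to it. Let $\hat\pi(a)$ be the mass that the filter gives to superstate $a$. Its error, averaged over the signs, is at least
$$\frac1N\sum_a\mathbb E_0\big|N\hat\pi(a)\bar\Lambda-\Lambda_a\big|. \tag{18}$$

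Assume $v\le1/400$, and put $Z_a=\sum_r\chi_r\bar\zeta_{r,a}$. By orthogonality,
$$\mathbb E_0(\Lambda_a-1-Z_a)^2\le e^v-1-v\le v^2,\qquad\mathbb E_0(\bar\Lambda-1)^2\le2v/N.$$
So (18) is at least
$$\frac1N\sum_a\mathbb E_0|N\hat\pi(a)-1-Z_a|-v-\sqrt{2v/N}.$$

Condition on the outputs, the filter's random choices and the revealed signs. The other signs remain independent and uniform. Suppose that a fraction $\phi_a$ of the signs in $Z_a$ is unrevealed. By symmetry and Khintchine's inequality, the conditional mean of the $a$th absolute value is at least $\sqrt{\phi_av/3}\ge\phi_a\sqrt{v/3}$. If at most half of all signs are revealed, the error is therefore at least
$$\sqrt{v/12}-v-\sqrt{2v/N}>\sqrt v/8.$$
When $v\ge64\delta^2$, this exceeds $\delta$. In that case $2MW>NMm^2/2$, which gives
$$W\ge nm/16. \tag{19}$$

Choose
$$m=\Big\lfloor\min\Big\{\frac n{400},\frac{\sqrt{\lfloor T/2\rfloor}}{8\delta}\Big\}\Big\rfloor,\qquad M=\lceil64\delta^2m^2\rceil.$$
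Then $2M\le T$, and $64\delta^2\le v\le1/400$ if $c$ is small. By (19), $W=\Omega(\min\{n^2,n\sqrt T/\delta\})$.

For the other term, take $M=1$ and group the states by the $Nm$ pairs $(a,k)$. Their likelihood factors are $1+\chi_1m^{-1}\sum_i\zeta_{1,a,i,k}$. The same argument, now with $v=1/m$, gives (19) whenever $64\delta^2\le1/m\le1/400$. Taking $m=\lfloor\min\{n/400,1/(64\delta^2)\}\rfloor$ yields $W=\Omega(\min\{n^2,n/\delta^2\})$.

This second instance can be made time-invariant. Its matrix at time 2 preserves the uniform law, so it may be used at time 1 as well. ∎

*Remark 3:* Averaging over the observations is essential, subject to the online matrix–vector conjecture. That conjecture implies that no word-RAM algorithm with polynomial preprocessing of a Boolean $m\times m$ matrix $A$ can decide online whether $u^{\mathsf T}Av=0$ in time $m^{2-\Omega(1)}$ per pair $(u,v)$ [9, Sec. 2.2].

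Take $m$ left states, $m$ right states, and two further states $*$ and $\dagger$. Left state $i$ moves to right state $k$ with probability $A(i,k)/(2m)$, to $*$ with probability $1/(20m^2)$, and otherwise to $\dagger$. Every other state moves to a uniform left state. Start at $\dagger$.

For each pair with $u\ne0$, present as likelihoods first the indicator of $u$ on the left, and then the indicator of $v$ on the right together with $*$. The filtered probability of $*$ is $1$ if $u^{\mathsf T}Av=0$ and at most $1/11$ otherwise. A filter with time $n^{2-\Omega(1)}$ per step and small error on *every* likelihood sequence would therefore refute the conjecture.

## VII. CONCLUSION

On observations generated by the model, real-time filtering with a time-uniform mean error bound does not require quadratic work per step, whatever the transition matrix. Over a finite horizon, the cost $n/\delta^2+n\sqrt T/\delta$, capped at $n^2$, is the exact trade-off up to logarithmic factors for time-varying chains in the query model. The hardest instances are completely decomposable chains with nearly indistinguishable superstates.

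The operation counts are asymptotic and assume exact arithmetic. Theorem 4 does not cover arbitrary preprocessing, and its $\sqrt T$ term uses time variation. The best exponent for a time-invariant chain at fixed accuracy remains open.

## REFERENCES

[1] S. Dey, "Reduced-complexity filtering for partially observed nearly completely decomposable Markov chains," *IEEE Trans. Signal Process.*, vol. 48, no. 12, 2000.

[2] S. Dey and I. Mareels, "Reduced-complexity estimation for large-scale hidden Markov models," *IEEE Trans. Signal Process.*, vol. 52, no. 5, 2004.

[3] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," in *Proc. UAI*, 1998.

[4] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[5] N. Gordon, D. Salmond, and A. Smith, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," *IEE Proc. F*, vol. 140, 1993.

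[6] M. Cairo, G. Farina, and R. Rizzi, "Decoding hidden Markov models faster than Viterbi via online matrix-vector (max,+)-multiplication," arXiv:1512.00077.

[7] K. G. Larsen and R. Williams, "Faster online matrix-vector multiplication," in *Proc. SODA*, 2017.

[8] C. Jin, "A note on NFA acceptance," arXiv:2612.28350.

[9] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," in *Proc. STOC*, 2015; arXiv:1511.06773.

[10] M. Lin, R. Chen, and J. S. Liu, "Lookahead strategies for sequential Monte Carlo," *Statist. Sci.*, vol. 28, 2013.

[11] F. Petruzielo, A. Holmes, H. Changlani, M. Nightingale, and C. Umrigar, "Semistochastic projector Monte Carlo method," *Phys. Rev. Lett.*, vol. 109, 2012.

[12] E. Veach and L. Guibas, "Optimally combining sampling techniques for Monte Carlo rendering," in *Proc. SIGGRAPH*, 1995.

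[13] J. H. Halton, "Sequential Monte Carlo," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[14] J.-L. Lions, Y. Maday, and G. Turinici, "Résolution d'EDP par un schéma en temps pararéel," *C. R. Acad. Sci. Paris Sér. I*, vol. 332, 2001.

[15] K. Bringmann, A. Grønlund, M. Künnemann, and K. G. Larsen, "The NFA acceptance hypothesis: Non-combinatorial and dynamic lower bounds," *TheoretiCS*, vol. 3, 2024.

[16] M. Overmars and J. van Leeuwen, "Worst-case optimal insertion and deletion methods for decomposable searching problems," *Inform. Process. Lett.*, vol. 12, 1981.

[17] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494.

[18] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[19] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," arXiv:2404.16349.
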